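# When Does Asymptotic Regularity Certify a Viscosity Algorithm Involving a Strict Pseudocontraction?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cho's hybrid Tseng–viscosity algorithm comes with a test: the iterates converge to the solution of a hierarchical variational inequality if and only if they are bounded and their successive differences tend to zero. This presupposes weights matched to the constant $\zeta$ of the strict pseudocontraction $T$. We ask what the test certifies otherwise. For the fixed-point part of the algorithm in a real Hilbert space, with any constant weight $\lambda\in(1-\zeta,1]$ on $T$, we prove that the test is valid for all problems with a given fixed-point set $F$ exactly when $F$ has nonempty interior or is an affine subspace of finite codimension. If $F$ lies in a closed hyperplane, the limits attainable by suitable operators and orbits are exactly the points of $F$ that satisfy the hierarchical inequality along its recession directions. For the full algorithm, no relation between the weights and $\zeta$ is needed if the variational inequality has a solution interior to $F$ and the Tseng residual is added to the test.

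**Keywords:** viscosity method; strict pseudocontraction; asymptotic regularity; hierarchical variational inequality; recession cone

## 1. Introduction

Let $H$ be a real Hilbert space. Strong and weak convergence are written $\to$ and $\rightharpoonup$, the metric projection onto a nonempty closed convex set $C$ is $P_C$, and $\mathrm{Fix}(T)$ is the fixed-point set of $T$. An operator $S:H\to H$ is

(i) $\kappa$-cocoercive, where $\kappa>0$, if $\langle Sx-Sy,x-y\rangle\ge\kappa\|Sx-Sy\|^2$ for all $x,y$;

(ii) a $\zeta$-strict pseudocontraction, where $\zeta\in[0,1)$, if $I-S$ is $\frac{1-\zeta}{2}$-cocoercive;

(iii) pseudomonotone if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$;

(iv) sequentially weakly continuous if $x_n\rightharpoonup x$ implies $Sx_n\rightharpoonup Sx$.

For $A:H\to H$, let $\mathrm{VI}(C,A)$ be the set of $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Such points can be computed by the methods of Korpelevich [1] and Tseng [2]. The viscosity technique [3,4] uses a contraction $f$ to select, from a closed convex solution set $\Omega$, the unique $x^*\in\Omega$ with
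$$\langle f(x^*)-x^*,p-x^*\rangle\le0\quad\forall p\in\Omega.\tag{1}$$

Building on Yao et al. [5], Cho [6] treated $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)$, where $T$ is a $\zeta$-strict pseudocontraction, by the recursion
$$x_{n+1}=\sigma_nx_n+\gamma_nu_n+\delta_nT\big(\beta_nf(x_n)+(1-\beta_n)u_n\big).$$
Here $u_n$ is the output of an inertial Tseng step. The assumptions include $(\gamma_n+\delta_n)\zeta\le\gamma_n$, which forces $\delta_n\le1-\zeta$. Under them, Theorem 1 of [6] states that $x_n\to x^*$ if and only if
$$\{x_n\}\text{ is bounded and }x_{n+1}-x_n\to0.\tag{2}$$
(The condition $\sup_n\|(I-f)x_n\|<\infty$ used there is equivalent to boundedness.) We call (2) *the test*.

The step sizes in [6] adapt to the Lipschitz constant of $A$, and the test involves only the iterates. The weights, however, require knowledge of $\zeta$. One might hope that too large a weight would reveal itself by spoiling (2). This leads to our question: **if the weight on $T$ is too large but the test is passed, must the iterates converge to $x^*$?**

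The question already arises for $C=H$, $A=0$, no inertia and a constant weight $\delta_n=\lambda\in(0,1]$. The algorithm then reads
$$z_n=\beta_nf(x_n)+(1-\beta_n)x_n,\qquad x_{n+1}=(1-\lambda)x_n+\lambda Tz_n.\tag{3}$$
For every $\lambda\in(1-\zeta,1]$, the answer is decided by the geometry of $F=\mathrm{Fix}(T)$.

- The test is valid for all instances of (3) with fixed-point set $F$ if and only if $F$ has nonempty interior or is an affine subspace of finite codimension (Theorem 4).
- If $F$ lies in a closed hyperplane, the possible limits, as $T$ and the orbit vary, are the points satisfying (1) along recession directions only. If $F$ is also bounded, every nonempty compact connected subset of $F$ is the cluster set of an orbit passing the test (Theorem 2).
- The positive result for interior points extends to the full algorithm when $\mathrm{VI}(C,A)$ meets the interior of $F$ and the Tseng residual tends to zero (Theorem 1).

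The classical theory of strict pseudocontractions [7,8], like [5,6], keeps the weight at most $1-\zeta$, so that the relaxed operator is nonexpansive. Bravo et al. [9] bound the residuals of Halpern iterations for Lipschitz maps, whereas our concern is which fixed point is selected. The closest dynamical results concern gradient descent at the "edge of stability", where oscillations move the iterates toward regions of lower curvature [10,11]. That mechanism motivates the construction in Theorem 2 and the example in Section 4. We know of no earlier classification of the sets for which (2) is a valid test, or of the false limits.

Three known ideas enter the proofs. The use of an interior fixed point to obtain strong convergence appears in Moreau [12]. Interpolation by cocoercive operators is standard in performance estimation [13], and Lemma 7 adds control of the zero set. Lemma 8 is a form of the description of compactly epi-Lipschitzian convex sets in [14].

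Section 2 collects known tools, and Section 3 proves the theorems. Section 4 gives a stronger test that is valid for (3) with any weight, and a planar example in which an open set of starting points leads to a wrong limit.

## 2. Preliminaries

For a nonempty closed convex set $F$, put
$$s_F(v)=\sup_{p\in F}\langle v,p\rangle,\qquad F_\infty=\{d:F+d\subset F\},$$
$$F_\infty^\circ=\{v:\langle v,d\rangle\le0\ \ \forall d\in F_\infty\}.$$
The cone $\{v:s_F(v)<\infty\}$ is a dense subset of $F_\infty^\circ$; see [15], Chapter 6.

**Lemma 1** ([8]). *If $T$ is a strict pseudocontraction, then $\mathrm{Fix}(T)$ is closed and convex. If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $z\in\mathrm{Fix}(T)$.*

**Lemma 2** ([16]). *Let $A$ be continuous and pseudomonotone. A point $p\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle Ax,x-p\rangle\ge0$ for all $x\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

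**Lemma 3** ([17]). *Suppose that $0\le a_{n+1}\le(1-b_n)a_n+b_nc_n$ for large $n$, where $b_n\in[0,1]$ and $\sum b_n=\infty$. If $c\ge0$ and $\limsup c_n\le c$, then $\limsup a_n\le c$.*

The usual statement has $c=0$; apply it to $\max\{a_n-c,0\}$.

**Lemma 4** (Kirszbraun–Valentine [18]). *A Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant. The same holds for $\kappa$-cocoercive maps, since $B$ is $\kappa$-cocoercive exactly when $I-2\kappa B$ is nonexpansive.*

## 3. Results

Throughout, $T:H\to H$ is a $\zeta$-strict pseudocontraction and $f:H\to H$ is a contraction with constant $\theta\in[0,1)$. The sequence $\{\beta_n\}\subset(0,1)$ is *admissible*, meaning that $\beta_n\to0$ and $\sum\beta_n=\infty$. The operator $A$ is pseudomonotone, $L$-Lipschitz and sequentially weakly continuous on $H$. We assume $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)\ne\emptyset$ and let $x^*$ solve (1). The letter $M$ denotes constants that may change from line to line.

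The following is the algorithm of [6], with its parameter restrictions relaxed.

> **Algorithm 1.** Choose $x_0,x_1\in H$, $\tau_1>0$, $\mu\in(0,1)$ and $0\le\epsilon_n=o(\beta_n)$. Choose nonnegative weights with $\sigma_n+\gamma_n+\delta_n=1$ and $\inf_n\delta_n>0$.
>
> **Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$, where $\alpha_n\ge0$ and $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.
>
> **Step 2.** Put $y_n=P_C(w_n-\tau_nAw_n)$ and $u_n=y_n-\tau_n(Ay_n-Aw_n)$.
>
> **Step 3.** Put $z_n=\beta_nf(x_n)+(1-\beta_n)u_n$ and $x_{n+1}=\sigma_nx_n+\gamma_nu_n+\delta_nTz_n$. Set
> $$\tau_{n+1}=\min\Big\{\tau_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},$$
> with $\tau_{n+1}=\tau_n$ if $Aw_n=Ay_n$.

**Remark 1.** An *orbit* means a sequence $\{x_n\}_{n\ge N}$ generated by the special case (3). A late starting index $N$ amounts to shifting $\{\beta_n\}$. Put
$$B=\lambda(I-T),\qquad\kappa=\frac{1-\zeta}{2\lambda}.$$
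Then $T$ is a $\zeta$-strict pseudocontraction exactly when $B$ is $\kappa$-cocoercive, and $\lambda>1-\zeta$ means $\kappa<1/2$. With $h_n=f(x_n)-x_n$ and $r_n=Bz_n$, the recursion becomes
$$z_n=x_n+\beta_nh_n,\qquad x_{n+1}=x_n+\lambda\beta_nh_n-r_n.\tag{4}$$
If an orbit passes the test, then $r_n\to0$, and its weak cluster points lie in $\mathrm{Fix}(T)$ by Lemma 1. The origin of $H$ may be chosen freely.

The next lemma records known properties of the Tseng step [2,6,19]. We include the proof to show that the weights play no part in it.

**Lemma 5.** *For all large $n$ and all $p\in\mathrm{VI}(C,A)$, one has $\|u_n-p\|\le\|w_n-p\|$. If $\{w_n\}$ is bounded and $w_n-y_n\to0$, its weak cluster points lie in $\mathrm{VI}(C,A)$.*

**Proof.** The sequence $\tau_n$ is nonincreasing and at least $\min\{\tau_1,\mu/L\}$, so $\tau_n/\tau_{n+1}\to1$. The projection inequality and $\langle Ay_n,y_n-p\rangle\ge0$ give $\langle w_n-u_n,y_n-p\rangle\ge0$. Hence
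$$\|u_n-p\|^2-\|w_n-p\|^2\le\|u_n-y_n\|^2-\|w_n-y_n\|^2\le\Big(\frac{\mu^2\tau_n^2}{\tau_{n+1}^2}-1\Big)\|w_n-y_n\|^2,$$
which proves the first claim.

For the second, let $y_n\rightharpoonup z\in C$ along a subsequence. We may assume $Az\ne0$. For $x\in C$, the projection inequality gives $\liminf\langle Ay_n,x-y_n\rangle\ge0$. With $x'=x+tAz$ and $t>0$, weak continuity gives $\langle Ay_n,x'-y_n\rangle>0$ eventually. Pseudomonotonicity then yields $\langle Ax',x'-z\rangle\ge0$. Let $t\to0$ and use Lemma 2. □

**Lemma 6.** *Let $\{x_n\}$ be bounded with all weak cluster points in $\Omega$, and let $\{b_n\}$ be admissible. Suppose that every neighborhood of $x^*$ contains a point $p$ such that*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2b_n\langle f(x_n)-x_n,x_n-p\rangle+o(b_n).\tag{5}$$
*Then $x_n\to x^*$.*

**Proof.** By (1), $\limsup\langle f(x^*)-x^*,x_n-x^*\rangle\le0$. Thus $\limsup\langle f(p)-p,x_n-p\rangle\le M\|p-x^*\|$ whenever $\|p-x^*\|\le1$, with $M$ independent of $p$. Also,
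$$\langle f(x_n)-x_n,x_n-p\rangle\le-(1-\theta)\|x_n-p\|^2+\langle f(p)-p,x_n-p\rangle.$$
Lemma 3 and (5) give $\limsup\|x_n-p\|^2\le M\|p-x^*\|/(1-\theta)$. Let $p\to x^*$. □

For the negative results we design an orbit first and fit an operator to it afterwards, without creating additional fixed points.

**Lemma 7.** *Let $F$ be nonempty, closed and convex, and let $0<\kappa<\kappa'$. Let $\{z_n\}$ be bounded with all weak cluster points in $F$. Suppose that vectors $r_n\ne0$ satisfy*
$$\langle r_n-r_m,z_n-z_m\rangle\ge\kappa'\|r_n-r_m\|^2,\qquad\langle r_n,z_n-p\rangle\ge\kappa'\|r_n\|^2\tag{6}$$
*for all $n,m$ and all $p\in F$. Then there is a $\kappa$-cocoercive $B:H\to H$ with $Bz_n=r_n$ and $B^{-1}(0)=F$.*

**Proof.** By (6) and Lemma 4, there is a $\kappa'$-cocoercive $B_0$ that vanishes on $F$ and maps $z_n$ to $r_n$. Put
$$Z=B_0^{-1}(0),\qquad F_k=\overline{\mathrm{conv}}\big(F\cup\{z_n:n\ge k\}\big)\quad(k\ge1).$$
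For every $v$ we have $\limsup\langle v,z_n\rangle\le s_F(v)$, so separation gives $\bigcap_kF_k=F$.

Fix $k$ and put $d_n=\mathrm{dist}(z_n,F_k)$. For $x\in Z$ and $v=x-P_{F_k}x$, the projection inequality gives
$$\langle v,x-z_n\rangle\ge\|v\|^2-d_n\|v\|\ge\tfrac12(\|v\|^2-d_n^2).$$
Therefore, for $\varepsilon>0$,
$$\langle r_n-\varepsilon v,z_n-x\rangle\ge\kappa'\|r_n\|^2+\tfrac\varepsilon2(\|v\|^2-d_n^2).$$
On the other hand, with $M$ depending only on $\kappa$ and $\kappa'$,
$$\kappa\|r_n-\varepsilon v\|^2\le\tfrac{\kappa+\kappa'}2\|r_n\|^2+M\varepsilon^2\|v\|^2.$$
Only finitely many $d_n$ are nonzero, and no $r_n$ vanishes. For a sufficiently small $\varepsilon\le1/\kappa$, the map equal to $\varepsilon(I-P_{F_k})$ on $Z$ and to $r_n$ at $z_n$ is consequently $\kappa$-cocoercive. Extend it to an operator $B_k$ on $H$.

Every $B_k$ is $1/\kappa$-Lipschitz and vanishes on $F$. Hence $B=\sum_{k\ge0}2^{-k-1}B_k$ is well defined. It is $\kappa$-cocoercive, vanishes on $F$ and maps $z_n$ to $r_n$. If $Bx=0$ and $p\in F$, then
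$$0=\langle Bx,x-p\rangle\ge\kappa\sum_{k\ge0}2^{-k-1}\|B_kx\|^2.$$
Thus $x\in Z$, and then $x\in F_k$ for every $k$. So $x\in F$. □

**Lemma 8.** *Let $F\ni0$ be closed and convex with empty interior. Suppose that $F$ lies in no closed hyperplane, or is a subspace of infinite codimension. For every finite-dimensional subspace $E$ and every $\eta>0$, there is a unit vector $g$ with $s_F(g)+\|P_Eg\|\le\eta$.*

**Proof.** In the second case take $g\perp F+E$. In the first case, the span of $F$ is dense. Approximating an orthonormal basis of $E$ from this span, we find $p_1,\dots,p_m\in F$ and $c>0$ such that
$$\|P_Eg\|\le\tfrac\eta2+c\sum_{i=1}^m|\langle g,p_i\rangle|\quad\text{whenever }\|g\|=1.$$
Since $0\in F$, we have $|\langle g,p_i\rangle|\le2s_F(g)-\langle g,p_i\rangle$. If the conclusion failed, every unit vector $g$ would satisfy
$$s_F(g)\ge\langle g,q\rangle+\frac{\eta}{2(1+2mc)},\qquad q=\frac{c\sum_ip_i}{1+2mc}.$$
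By separation, $F$ would contain a ball around $q$, a contradiction. □

**Theorem 1.** *Suppose that $\mathrm{VI}(C,A)$ meets the interior of $\mathrm{Fix}(T)$. Then the sequence of Algorithm 1 converges strongly to $x^*$ if and only if it satisfies (2) and $w_n-y_n\to0$.*

**Proof.** Necessity follows from $w_n-x_n\to0$ and $\|y_n-x^*\|\le(1+\tau_1L)\|w_n-x^*\|$.

For sufficiency, put $v_n=\sigma_nx_n+\gamma_nu_n+\delta_nz_n$ and $g_n=z_n-Tz_n$, so that $x_{n+1}=v_n-\delta_ng_n$. Each of $w_n,y_n,u_n,z_n,v_n$ differs from $x_n$ by a vector tending to zero. Hence $g_n\to0$, and Lemmas 1 and 5 place all weak cluster points of $\{x_n\}$ in $\Omega$.

Choose $p_0\in\mathrm{VI}(C,A)$ interior to $\mathrm{Fix}(T)$, and put $p=(1-t)x^*+tp_0\in\Omega$ with $0<t<1$. Then $\mathrm{Fix}(T)$ contains a closed ball of some radius $\rho>0$ around $p$. Monotonicity of $I-T$, applied to $z_n$ and the points of this ball, gives $\langle g_n,z_n-p\rangle\ge\rho\|g_n\|$. For large $n$ it follows that
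$$\|x_{n+1}-p\|^2\le\|v_n-p\|^2-\delta_n\|g_n\|\big(2\rho-2\|v_n-z_n\|-\|g_n\|\big)\le\|v_n-p\|^2.$$
Moreover, $\|u_n-p\|\le\|x_n-p\|+\epsilon_n$ by Lemma 5, and
$$\|z_n-p\|^2=\|u_n-p\|^2+2\beta_n\langle f(x_n)-x_n,x_n-p\rangle+o(\beta_n).$$
Convexity of $\|\cdot\|^2$ now gives (5) with $b_n=\delta_n\beta_n$. Since $t$ is arbitrary, Lemma 6 applies. □

**Remark 2.** The condition $w_n-y_n\to0$ cannot be omitted. Let $H=C=\mathbb R^2$, let $A$ be rotation through a right angle, and take constant weights and $\tau_1=\tau\le\mu$. Then $\tau_n=\tau$ for all $n$. The Tseng step maps a unit vector $w$ to $u=(1-\tau^2)w-\tau Aw$, and $\langle u-w,u\rangle=\tau^4$. Take
$$F=\{x:\langle u-w,x\rangle\le\tau^4/2\},\qquad T=I-c(I-P_F),\qquad f\equiv u.$$
For every $c>0$, $T$ is a strict pseudocontraction, and the only solution $0$ is interior to $F$. Since $u-P_Fu$ is a positive multiple of $u-w$, a suitable $c$ makes $x_n\equiv w$ a sequence of Algorithm 1.

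We next determine the possible limits of (3). Put
$$\Lambda(F,f)=\{x\in F:f(x)-x\in F_\infty^\circ\}.$$
This set equals $\{x^*\}$ when $F$ is affine, and equals $F$ when $F$ is bounded.

**Theorem 2.** *Let $F$ be nonempty, closed and convex, and let $f$ be a contraction.*

*(a) If $\mathrm{Fix}(T)=F$ and an orbit converges strongly, its limit lies in $\Lambda(F,f)$.*

*(b) Suppose that $1-\zeta<\lambda\le1$ and that $F$ lies in a closed hyperplane. Let $K\subset\Lambda(F,f)$ be nonempty, compact and connected, and let $\beta_n=1/(n+1)$. Then there are an index $N$, a $\zeta$-strict pseudocontraction $T$ with $\mathrm{Fix}(T)=F$, and an orbit $\{x_n\}_{n\ge N}$ that passes the test, satisfies $\mathrm{dist}(x_n,K)\to0$ and has cluster set $K$. In particular, every point of $\Lambda(F,f)$ occurs as a limit.*

**Proof.** (a) The limit $\bar x$ lies in $F$ by Remark 1. Let $d\in F_\infty$ and $p\in F$. Since $\langle r_n,z_n-p-td\rangle\ge0$ for all $t>0$, we have $\langle r_n,d\rangle\le0$. Hence $\langle x_{n+1}-x_n,d\rangle\ge\lambda\beta_n\langle h_n,d\rangle$. Boundedness and $\sum\beta_n=\infty$ exclude $\langle f(\bar x)-\bar x,d\rangle>0$.

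(b) Assume $0\in F\subset\nu^\perp$ with $\|\nu\|=1$. Let $\Pi$ be the orthogonal projection onto $\nu^\perp$, so that $s_F\circ\Pi=s_F$.

**Step 1.** We construct a slowly moving target. By concatenating finer and finer chains in $K$, choose $k_j\in K$ with $k_{j+1}-k_j\to0$ and with cluster set $K$. Since $K\subset\Lambda(F,f)$, there are $d_j\in\nu^\perp$ with
$$s_F(d_j)<\infty,\qquad d_j-(\Pi f(k_j)-k_j)\to0.$$
Interpolate linearly to obtain bounded Lipschitz curves $k(t)$ and $d(t)$ for $t\ge1$. By convexity, $s_F(d(t))$ is bounded on bounded intervals.

Choose a nondecreasing sequence $t_n\to\infty$, taking every positive integer value, so slowly that $t_{n+1}-t_n=o(1/n)$ and $s_F(d(t_n))=O(\log n)$. Put $c_n=k(t_n)$ and $D_n=d(t_n)$. Then $\mathrm{dist}(c_n,K)\to0$, the cluster set of $\{c_n\}$ is $K$, and
$$\|c_{n+1}-c_n\|+\|D_{n+1}-D_n\|=o(1/n),\qquad D_n-(\Pi f(c_n)-c_n)\to0.\tag{7}$$

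**Step 2.** We define the orbit. Put $a_n=n^{-1/4}$, $\omega_n=(-1)^na_n$, $\xi_N=0$, and
$$x_n=\xi_n+\omega_n\nu,\qquad\xi_{n+1}=\xi_n+\lambda\beta_n\big(\Pi f(x_n)-\xi_n-D_n\big).$$
Induction gives $\xi_n\perp\nu$ and $(1-\theta)\|\xi_n\|\le\|f(0)\|+1+\sup_j\|D_j\|$. This bound, and all constants $M$ below, are independent of $N$. By (7),
$$\|\xi_{n+1}-c_{n+1}\|\le\big(1-\lambda(1-\theta)\beta_n\big)\|\xi_n-c_n\|+o(\beta_n).$$
Lemma 3 gives $x_n-c_n\to0$. Thus $\{x_n\}$ passes the test and approaches $K$ as required.

Put $h_n=f(x_n)-x_n$ and define $z_n,r_n$ by (4). Then
$$z_n=\omega_n\nu+\xi_n+S_n,\qquad r_n=2\omega_n\nu+R_n,$$
where
$$S_n=\beta_nh_n,\qquad R_n=\lambda\beta_nD_n+\big[(-1)^n(a_{n+1}-a_n)+\lambda\beta_n\langle h_n,\nu\rangle\big]\nu.$$

**Step 3.** We verify (6). We have $\|\xi_{n+1}-\xi_n\|\le M/n$ and $\|x_{n+2}-x_n\|\le M/n$, hence $\|h_{n+2}-h_n\|\le M/n$. Together with (7), this yields
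$$\|R_n\|+\|S_n\|\le M/n,\qquad\|R_{n+2}-R_n\|+\|S_{n+2}-S_n\|\le M/n^2.$$
Let $m>n\ge N$. Put $\chi=\min\{1,(m-n)/n\}$ if $m-n$ is even, and $\chi=1$ otherwise. With $\Delta=|\omega_n-\omega_m|$, we obtain
$$\|R_n-R_m\|+\|S_n-S_m\|\le\frac{M\chi}n,\qquad\|\xi_n-\xi_m\|\le M\chi,\qquad\Delta\ge(1-2^{-1/4})a_n\chi.$$
Since $\xi_n-\xi_m\perp\nu$ and $a_n\le1$, it follows that
$$\langle r_n-r_m,z_n-z_m\rangle\ge\Big(2-\frac M{na_n^2}\Big)\Delta^2,\qquad\|r_n-r_m\|\le\Big(2+\frac M{na_n^2}\Big)\Delta.\tag{8}$$
For $p\in F$ we have $\langle r_n,p\rangle=\lambda\beta_n\langle D_n,p\rangle$. Consequently,
$$\langle r_n,z_n-p\rangle\ge\Big(2-\frac{M+s_F(D_n)}{na_n^2}\Big)a_n^2,\qquad\big|\|r_n\|-2a_n\big|\le\frac Mn.\tag{9}$$
Choose $\kappa'\in(\kappa,1/2)$. Because $na_n^2=\sqrt n$, estimates (8) and (9) imply (6) and $r_n\ne0$ once $N$ is large. Lemma 7 supplies $B$, and $T=I-B/\lambda$ is the required operator. □

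In infinite dimensions, a convex set with empty interior need not lie in a closed hyperplane, as the positive cone of $\ell^2$ shows. There is then no fixed direction in which to oscillate. The next construction overshoots in a new direction at every step.

**Theorem 3.** *Let $1-\zeta<\lambda\le1$ and $\beta_n=1/(n+1)$. Let $F$ be a nonempty closed convex set with empty interior that either lies in no closed hyperplane or is an affine subspace of infinite codimension. Then there are an index $N$, a contraction $f$, a $\zeta$-strict pseudocontraction $T$ with $\mathrm{Fix}(T)=F$, and an orbit $\{x_n\}_{n\ge N}$ that passes the test and satisfies*
$$x_n\rightharpoonup x^*,\qquad\inf_n\|x_n-x^*\|>0.$$

**Proof.** Assume $0\in F$. Since $\kappa<1/2$, we can choose $k>1$ and
$$\kappa<\kappa'<\kappa''<\frac1{1+k}.$$
Put $\varepsilon=(k-1)/(k+1)$ and $b_n=\varepsilon\lambda\beta_n$.

**Step 1.** We build a model in $\ell^2$, with orthonormal basis $\{e_j\}_{j\ge N-1}$ and $N\ge2$. For $N\le n\le m$, put
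$$\pi_{n,m}=\prod_{j=n}^{m-1}(1+b_j)^{-1},\qquad\pi'_{n,m}=\prod_{j=n}^{m-1}(1-b_j).$$
Since $\pi'_{n,m}=\pi_{n,m}\prod_{j=n}^{m-1}(1-b_j^2)$ and $\pi_{n,m}\sum_{j=n}^{m-1}b_j\le1$, we have
$$0\le\pi_{n,m}-\pi'_{n,m}\le b_N.\tag{10}$$
Let $p_n=\sqrt{1-(1+b_n)^{-2}}$ and $q_n=\sqrt{1-(1-b_n)^2}$, and define
$$U_n=\sum_{j\ge n}\pi_{n,j}p_je_j,\qquad V_N=e_{N-1},\qquad V_{n+1}=(1-b_n)V_n+q_ne_n.$$
As $\sum b_n=\infty$, both sequences consist of unit vectors and tend weakly to zero. Moreover, $U_n\perp V_n$ and
$$U_{n+1}=(1+b_n)(U_n-p_ne_n),\qquad\langle U_n,U_m\rangle=\pi_{n,m},\qquad\langle V_n,V_m\rangle=\pi'_{n,m}.$$
Set
$$x_n=U_n-kV_n,\qquad h_n=\varepsilon(U_n+kV_n),\qquad z_n=x_n+\beta_nh_n,\qquad r_n=\rho_ne_n,$$
where $\rho_n=(1+b_n)p_n+kq_n$. These sequences satisfy (4). Also, $x_{n+1}-x_n\to0$, $x_n\rightharpoonup0$ and $\|x_n\|^2=1+k^2$.

**Step 2.** We show that the assignment $0\mapsto0$, $x_n\mapsto x_n+h_n$ is a contraction. The difference of two points in its domain has the form $u-v$, where
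$$(u,v)=(U_n,kV_n)\quad\text{or}\quad(u,v)=\big(U_n-U_m,\,k(V_n-V_m)\big).$$
The difference of their images is $u-v+\varepsilon(u+v)$. By (10), $\|v\|\ge k\|u\|$, so $\|v\|^2-\|u\|^2\ge\varepsilon(\|u\|+\|v\|)^2$. Therefore
$$\|u-v+\varepsilon(u+v)\|^2\le\|u-v\|^2-\varepsilon^2(\|u\|+\|v\|)^2\le(1-\varepsilon^2)\|u-v\|^2.$$

**Step 3.** We check cocoercivity in the model. Put $t_n=\sqrt{2b_n}$. In this step, $o(1)$ tends to zero as $N\to\infty$, uniformly for $m>n\ge N$. The definitions and (10) give
$$\rho_n=(1+k+o(1))t_n,\qquad\langle z_n,e_n\rangle=(1+o(1))t_n,$$
$$\langle z_n,e_m\rangle=(\pi_{n,m}+o(1))t_m,\qquad\langle z_m,e_n\rangle=-(k\pi_{n,m}+o(1))t_n.$$
Since $t_m\le t_n$ and $k>1$,
$$\begin{aligned}\langle r_n-r_m,z_n-z_m\rangle&=(1+k)\big[(1+k\pi_{n,m}+o(1))t_n^2+(1-\pi_{n,m}+o(1))t_m^2\big]\\&\ge(1+k+o(1))(t_n^2+t_m^2).\end{aligned}$$
We can therefore fix $N$ so large that
$$\langle r_n-r_m,z_n-z_m\rangle\ge\kappa''(\rho_n^2+\rho_m^2),\qquad\langle r_n,z_n\rangle\ge\kappa''\rho_n^2.\tag{11}$$

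**Step 4.** We transfer the model to $H$. Given $\eta\in(0,1)$, use Lemma 8 inductively to choose unit vectors $g_j$, $j\ge N-1$, with
$$s_F(g_j)\le\eta4^{-j},\qquad|\langle g_j,g_i\rangle|\le\eta4^{-j}\quad(i<j).$$
Their Gram matrix is $I+G$ with $|G_{ij}|\le\eta2^{-i-j}$, so $\|G\|\le\eta$ and $\|Ge_n\|\le\eta2^{-n}$. Thus $Je_j=g_j$ defines a bounded linear map with $J^*J=I+G$.

The sequence $\{z_n\}$ is bounded and $2^{-n}\le M\rho_n$. Hence (11) gives, for $m>n$ and $p\in F$,
$$\langle Jr_n-Jr_m,Jz_n-Jz_m\rangle\ge(\kappa''-M\eta)(\rho_n^2+\rho_m^2),$$
$$\langle Jr_n,Jz_n-p\rangle\ge(\kappa''-M\eta)\rho_n^2,$$
with $M$ independent of $\eta$. For small $\eta$, the vectors $Jz_n\rightharpoonup0$ and $Jr_n\ne0$ satisfy (6). Lemma 7 provides $B$, and we put $T=I-B/\lambda$.

By Step 2, the assignment $0\mapsto0$, $Jx_n\mapsto J(x_n+h_n)$ has Lipschitz constant at most $\sqrt{(1-\varepsilon^2)(1+\eta)/(1-\eta)}$. This is less than one for small $\eta$, and Lemma 4 extends the assignment to a contraction $f$. Since $f(0)=0\in F$, we have $x^*=0$. The orbit $\{Jx_n\}$ has all the stated properties. □

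We can now answer the question of the introduction.

**Theorem 4.** *Fix $\zeta\in(0,1)$ and $\lambda\in(1-\zeta,1]$. For a nonempty closed convex set $F\subset H$, the following are equivalent.*

*(a) For every $\zeta$-strict pseudocontraction $T$ with $\mathrm{Fix}(T)=F$, every contraction $f$ and every admissible $\{\beta_n\}$, each orbit of (3) that passes the test converges strongly to $x^*$.*

*(b) The set $F$ has nonempty interior or is an affine subspace of finite codimension.*

**Proof.** Assume (b). If $F$ has nonempty interior, apply Theorem 1 with $C=H$, $A=0$ and $\alpha_n=0$.

Otherwise we may suppose that $F$ is a linear subspace of finite codimension. Write $P=P_F$. The weak cluster points of the orbit lie in $F$, and $F^\perp$ is finite-dimensional, so $x_n-Px_n\to0$. The inequality $\langle r_n,z_n-p\rangle\ge0$ for all $p\in F$ forces $Pr_n=0$. Projecting (4) and using $x^*=Pf(x^*)$ gives
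$$\|Px_{n+1}-x^*\|\le\big(1-\lambda(1-\theta)\beta_n\big)\|Px_n-x^*\|+\lambda\beta_n\|x_n-Px_n\|.$$
Lemma 3 proves (a).

Now suppose that (b) fails. Theorem 3 disproves (a), unless $F$ lies in a closed hyperplane and is not affine. In that remaining case, choose $a\notin F$ in the closed affine hull of $F$, and put $v=a-P_Fa$. Then $s_F(v)<\langle v,a\rangle$, so $\langle v,\cdot\rangle$ is bounded above but not constant on $F$.

Choose $\bar x\in F$ with $\langle v,\bar x\rangle<s_F(v)$, and let $f\equiv\bar x+v$. Then $\bar x\in\Lambda(F,f)$, but $\bar x$ does not solve (1). Theorem 2(b) provides an orbit converging to $\bar x$, so (a) fails. □

**Remark 3.** In [6] the contraction constant is less than $1/2$. If $\lambda>3(1-\zeta)$, Theorem 4 remains true under this restriction. Indeed, $\kappa<1/6$, so the proof of Theorem 3 allows $k>5$ and $\varepsilon=1$. Only the contraction estimate changes: the difference of the images is now $2u$, and $\|2u\|\le\frac2{k-1}\|u-v\|$.

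## 4. Applications

We first give a stronger test for (3) that requires no knowledge of $\zeta$ or $F$. Part (i) below is the standard nonexpansive case. It shows that the range of $\lambda$ in Theorem 4 cannot be extended downwards.

**Corollary 1.** *An orbit that passes the test converges strongly to $x^*$ if (i) $\lambda\le1-\zeta$, or (ii) $\|x_{n+1}-x_n\|=o(\sqrt{\beta_n})$. If $1-\zeta<\lambda\le1$ and $F$ is a nonempty, non-affine closed convex subset of a closed hyperplane, then $o$ cannot be replaced by $O$ for problems with fixed-point set $F$.*

**Proof.** Expanding (4), and using $r_n\to0$ and $\langle r_n,z_n-x^*\rangle\ge\kappa\|r_n\|^2$, we obtain
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2+2\lambda\beta_n\langle h_n,x_n-x^*\rangle+(1-2\kappa)\|r_n\|^2+o(\beta_n).$$
In case (i), $1-2\kappa\le0$. In case (ii), $\|r_n\|^2=o(\beta_n)$. Lemma 6 applies in both cases.

For sharpness, take $v$, $\bar x$ and $f$ from the proof of Theorem 4. Repeat the proof of Theorem 2(b) with $c_n=\bar x$, $D_n=\Pi v$, $a_n=Rn^{-1/2}$ and $N\ge R^2$. Since $a_n\le1$, the constants in (8) and (9) do not depend on $R$. As $na_n^2=R^2$, condition (6) holds for large $R$. The resulting orbit converges to $\bar x\ne x^*$ with steps $O(n^{-1/2})$. □

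The operators in Theorems 2 and 3 are fitted to single orbits. The next example shows that a wrong limit can attract an open set, which includes points arbitrarily close to $x^*$.

**Example 1.** Let $H=\mathbb R^2$, $1-\zeta<\lambda\le1$ and $\beta_n=1/(n+1)$. Since $\kappa<1/2$, we can choose $c\ge1$ so that the quadratic form
$$cs^2-3sv+2v^2-\kappa(2v-s)^2\tag{12}$$
is positive definite. For $x=(\xi,\omega)$ near the origin, put
$$Bx=\big((c\xi-1)\omega^2,\ (2-\xi-\omega^2)\omega\big).$$
For $d=(d_1,v)$ and $s=\omega d_1$, the expression $\langle B'(x)d,d\rangle-\kappa\|B'(x)d\|^2$ is a quadratic form in $(s,v)$ whose coefficients tend to those of (12) as $x\to0$. Also,
$$\|x-Bx\|^2-\|x\|^2=\omega^2\big[-(2c-1)\xi^2-\omega^2+O(\|x\|^3)\big].$$
Hence there is a closed disc $Q$ around the origin, of radius $\rho\le1/10$, on which $B$ is $\kappa$-cocoercive (by integration along segments) and $\|x-Bx\|\le\|x\|$. Extend $B$ from $Q$ by Lemma 4, and set
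$$T=I-B/\lambda,\qquad f\equiv u:=(-\rho/2,0).$$
Since $Tu=u$, the solution of (1) is $x^*=u$.

*We claim that every orbit with $N\ge9$, $x_N\in Q$ and $\omega_N\ne0$ converges to $0$.*

If $x_n\in Q$, then $z_n\in Q$, so $\|r_n\|^2\le2\langle r_n,z_n\rangle$. Monotonicity gives $\langle r_n,h_n\rangle\le0$, because $u-z_n=(1-\beta_n)h_n$. Expanding (4) yields
$$\|x_{n+1}\|^2\le(1-2\lambda\beta_n)\|x_n\|^2-\lambda\rho\beta_n\xi_n+3\lambda\rho^2\beta_n^2.\tag{13}$$
The right-hand side is at most $\rho^2$, so the orbit stays in $Q$.

The second coordinate satisfies $\omega_{n+1}=-(1-\xi_n-\omega_n^2-\eta_n)\omega_n$ with $|\eta_n|\le3\beta_n$, so it never vanishes. Put $\ell_n=\log|\omega_n|\le0$. Using $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, we get
$$-\xi_n\le\ell_{n+1}-\ell_n+3\|x_n\|^2+6\beta_n.$$
Substitution in (13) gives
$$\|x_{n+1}\|^2\le(1-\lambda\beta_n)\|x_n\|^2+\lambda\rho\beta_n(\ell_{n+1}-\ell_n)+\beta_n^2.$$
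Summation by parts shows that $\sum_{j=N}^n\beta_j(\ell_{j+1}-\ell_j)\le-\beta_N\ell_N$. Hence $\sum\beta_n\|x_n\|^2<\infty$.

Finally, (13) implies $\|x_{n+1}\|^2\le\|x_n\|^2+\beta_n$. Suppose that $\|x_n\|^2\ge2a>0$ for arbitrarily large $n$. Then $\|x_j\|^2\ge a$ whenever $j<n$ and $\beta_j+\dots+\beta_{n-1}\le a$. These indices contribute at least $a^2/2$ to arbitrarily late tails of the convergent series, a contradiction. Thus $x_n\to0\ne x^*$, although the test is passed.

The derivative of $I-B$ at a fixed point $(\xi,0)$ interior to $Q$ has eigenvalues $1$ and $\xi-1$. The orbits therefore converge to the fixed point at which the second eigenvalue equals $-1$, in agreement with the self-stabilization mechanism of [10].
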